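# Step-Size Thresholds for the Inertial Popov Subgradient Extragradient Method in Nash–Cournot Markets with Affine Demand: A Three-Firm Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the ownership of generating units determines the step sizes for which the inertial Popov subgradient extragradient method solves a Nash–Cournot market. Demand is affine, costs are convex, strategy sets are compact and convex, and the method is applied to the Nikaido–Isoda bifunction with constant step size and constant inertia $\vartheta$. We assign an explicit weight to each firm. For $0\le\vartheta\le1/2$, and under a size restriction on multi-unit firms that is void when $\vartheta=0$, the method converges for all costs, strategy sets and starting points if and only if the weights sum to less than one. Without the size restriction, we give necessary and sufficient conditions whose weights differ by at most $\vartheta^3/18$ per firm. For $0\le\vartheta<1$ and firms of any size, every step size guarantees convergence exactly when there are at most two firms, or three firms and no inertia.

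**Keywords:** Nash–Cournot model; electricity markets; Popov's method; inertia; global convergence; sharp step size

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] contains Nash games as a special case. Popov's two-step method [2] was extended to it by Lyashko and Semenov [3]. Following the half-space idea of [4,5], Kassay et al. [6] and Liu and Kong [7] relaxed the constraint in one of its two subproblems. Rehman, Kumam, Shutaywi, Alreshidi and Kumam [8] added inertia. Their convergence theorem assumes a pseudomonotone bifunction, inertia below $\sqrt5-2$, and a step size bounded in terms of Lipschitz-type constants. Later inertial methods use adaptive steps and other inertial conditions, still under pseudomonotonicity [9,10].

The first test problem in [8] is the electricity market of [11,12], where three firms own one, two and three generating units. Its bifunction, as stated there, is not pseudomonotone (Remark 1). One can pass to an equivalent monotone problem, but doing so changes the iteration. This suggests a question about the method as it stands: *knowing only the slope of demand and who owns which units, which step sizes guarantee convergence?*

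Similar questions are classical for other adjustment rules. Theocharis [13] showed that, with linear demand and costs, simultaneous best responses are stable for two firms, oscillate for three, and are unstable for more. Fisher [14] studied the influence of adjustment speeds, and local stability conditions involving a sum over firms are developed in [15]. Liu et al. [16] proved that best responses in the linear model with nonnegative outputs approach an equilibrium or a two-cycle. Extragradient-type corrections of proximal best responses are studied in [17]. We know of no exact global condition for a Popov-type method in these markets, even without inertia.

Let $\lambda$ be the step size and $b$ the slope of demand. A firm with $k_i$ units has size $x_i=\lambda bk_i$ and weight $w(x_i)$, where

$$
w(x)=\frac{x(2x+3+4\vartheta)}{6x^2+(9+8\vartheta)x+2+2\vartheta}.\tag{1}
$$

Suppose that $0\le\vartheta\le1/2$ and that every multi-unit firm satisfies $\vartheta(2x_i-3)<2$. We prove that the method converges for all convex costs, compact convex strategy sets and starting points if and only if

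$$
\sum_{i=1}^N w(x_i)<1.\tag{2}
$$

For firms that violate the size restriction, we bound the weight to within $\vartheta^3/18$. We also determine, for all sizes and all $\vartheta\in[0,1)$, when no step-size restriction is needed. This happens exactly for $N\le2$, and for $N=3$ with $\vartheta=0$.

The proof uses frequency-domain multipliers in the tradition of Zames and Falb [18] and Lessard et al. [19], together with the symmetry that makes the market a potential game [20]. The main difficulty is that a single half-space couples firms of different sizes. We handle it with multipliers that depend on the firm but agree at frequency zero.

Section 2 describes the model. Section 3 proves convergence, and Section 4 constructs cycles and derives the exact conditions. Section 5 treats variational inequalities, and Section 6 evaluates the conditions for the market in [8].

## 2. Background

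Let $\mathbb E=\mathbb R^{k_1}\times\dots\times\mathbb R^{k_N}$ and write $u=(u^1,\dots,u^N)$. Firm $i$ has a nonempty compact convex strategy set $K_i$ and a convex cost $c_i:\mathbb R^{k_i}\to\mathbb R$. Its output is $s_i(u)=\langle a_i,u^i\rangle$, where $a_i\ne0$. In the electricity model $a_i=(1,\dots,1)$. The price is $\bar p-b\sum_i s_i(u)$, with $b>0$. Put $K=\prod_iK_i$, and let $N_K$ denote its normal cone.

**Definition 1.** The *Nikaido–Isoda bifunction* of the market is

$$
f(u,v)=\sum_i\Big[\Big(b\sum_{j\ne i}s_j(u)-\bar p\Big)s_i(v-u)+b\big(s_i(v)^2-s_i(u)^2\big)+c_i(v^i)-c_i(u^i)\Big].
$$

A point $\xi\in K$ is an *equilibrium* if $f(\xi,v)\ge0$ for all $v\in K$.

Fix $\lambda>0$ and $\vartheta\in[0,1)$. Define symmetric positive semidefinite operators $C$ and $X$ by

$$
\langle Cu,u\rangle=\lambda b\Big(\sum_is_i(u)\Big)^2,\qquad \langle Xu,u\rangle=\lambda b\sum_is_i(u)^2.
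$$

With $h_i=\lambda(c_i-\bar p\langle a_i,\cdot\rangle)$ and $h(u)=\sum_ih_i(u^i)$, we have

$$
\lambda f(u,v)=\langle(C-X)u,v-u\rangle+\langle Xv,v\rangle-\langle Xu,u\rangle+h(v)-h(u).\tag{3}
$$

The operator $X$ is block diagonal. In block $i$ it vanishes on $a_i^\perp$ and multiplies $a_i$ by the *size*

$$
x_i=\lambda b\|a_i\|^2.
$$

**Remark 1.** Pseudomonotonicity means that $f(u,v)\ge0$ implies $f(v,u)\le0$ on $K$. It fails whenever $N\ge3$ and $K$ has an interior point $o$. Indeed, there is a plane on which $C$ vanishes and $X$ is positive definite. On a small circle in this plane centred at zero, the odd continuous function $d\mapsto f(o-d,o+d)-f(o+d,o-d)$ has a zero. At that zero the two values are equal, and by (3) their sum is $4\langle Xd,d\rangle/\lambda>0$.

Throughout, put

$$
m=1+2\vartheta,\qquad \phi(M)=\frac{M(M+m)}{M+2m},\qquad\text{so that}\qquad w(x)=\frac{x}{x+\phi(1+2x)}.\tag{4}
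$$

**Definition 2.** Firm $i$ is *oversized* if $k_i\ge2$ and $\vartheta(2x_i-3)\ge2$. For such firms we use the two weights

$$
w^-=\frac{2+5\vartheta+3\vartheta^2}{6+15\vartheta+7\vartheta^2},\qquad w^+=\frac{1+2\vartheta}{3+6\vartheta-\vartheta^2}.
$$

**Lemma 1.** *For $x>0$ the following hold.*

(i) *$w(x)<1/2$, and $w(x)\to1/3$ as $x\to\infty$. Moreover, $w(x)<1/3$ if and only if $\vartheta(2x-1)<1$.*

(ii) *$w$ is increasing on the interval where $\vartheta(2x-3)\le2$.*

(iii) *If $\vartheta>0$, then $w^-=w\big(\frac{2+3\vartheta}{2\vartheta}\big)$ and $0<w^+-w^-\le\vartheta^3/18$.*

**Proof.** Part (i) follows from (1). The derivative of $1/w$ has the sign of

$$
8x(\vartheta x-1-\vartheta)-2(1+\vartheta)(3+4\vartheta).
$$

On the interval in (ii), the first term is at most $4\vartheta x\le4+6\vartheta$, so the derivative is negative. For (iii), substitution gives the value of $w^-$ and

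$$
w^+-w^-=\frac{\vartheta^3(1+3\vartheta)}{(3+6\vartheta-\vartheta^2)(6+15\vartheta+7\vartheta^2)}.
$$

The denominator is at least $18(1+3\vartheta)$. □

**Lemma 2** ([21]). *Let $t_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and $0\le\vartheta<1$. If $t_{n+1}\le t_n+\vartheta(t_n-t_{n-1})+\varepsilon_n$, then $\{t_n\}$ converges.*

## 3. Inertial Popov Algorithm for Nash–Cournot Markets

We study Algorithm 1 of [8] with constant inertia and without a stopping test.

---

**Algorithm 1**

**Initialization:** Take $u_{-1},u_0,v_0\in\mathbb E$ and $H_0=K$. Write $\rho_n=u_n+\vartheta(u_n-u_{n-1})$. For $n\ge0$, repeat the following steps.

**Step 1:** $u_{n+1}=\arg\min_{y\in H_n}\{\lambda f(v_n,y)+\frac12\|\rho_n-y\|^2\}$.

**Step 2:** $v_{n+1}=\arg\min_{y\in K}\{\lambda f(v_n,y)+\frac12\|\rho_{n+1}-y\|^2\}$.

**Step 3:** Choose $\omega_n\in\partial f(v_n,\cdot)(v_{n+1})$ such that $\nu_{n+1}:=\rho_{n+1}-\lambda\omega_n-v_{n+1}\in N_K(v_{n+1})$. Set $H_{n+1}=\{y:\langle\nu_{n+1},y-v_{n+1}\rangle\le0\}$.

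---

The subgradient in Step 3 exists by optimality in Step 2. This customary choice (see, e.g., [10]) ensures $K\subset H_n$, and is automatic for differentiable costs.

**Definition 3.** Given $b,a_1,\dots,a_N$, the pair $(\lambda,\vartheta)$ is *safe* if $\{u_n\}$, $\{v_n\}$ and $\{\rho_n\}$ converge to a common equilibrium for every choice of $\bar p$, costs, strategy sets, starting points and admissible subgradients.

Lemmas 3–5 apply to any bifunction of the form (3) with $C,X$ symmetric positive semidefinite, $X$ block diagonal, and finite convex $h_i$. Put

$$
d_n=v_n-v_{n-1},\qquad e_n=u_{n+1}-v_n,\qquad r_n=\rho_n-u_{n+1}-(C+X)v_n-2Xe_n.
$$

**Lemma 3.** *For $n\ge1$ there are numbers $\gamma_n^i\ge0$, with sum $\gamma_n$, such that*

$$
\langle(I+2X)e_n+(C-X)d_n,e_n\rangle\le-\gamma_n,\tag{5}
$$

$$
\langle r_n^i,y-v_n^i\rangle\le h_i(y)-h_i(v_n^i)+\gamma_n^i\qquad(y\in K_i).\tag{6}
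$$

**Proof.** The optimality conditions for $v_n$ and $u_{n+1}$ give $g_n\in\partial h(v_n)$, $\tilde g_n\in\partial h(u_{n+1})$ and $\mu_n\ge0$ with

$$
\rho_n-v_n-2Xv_n-(C-X)v_{n-1}=g_n+\nu_n,\qquad r_n=\tilde g_n+\mu_n\nu_n.
$$

They also give $\langle\nu_n,e_n\rangle\le0$ and $\mu_n\langle\nu_n,e_n\rangle=0$. Set $\gamma_n^i=\langle\tilde g_n^i-g_n^i,e_n^i\rangle$, which is nonnegative because $h_i$ is convex. Subtracting the two equations yields

$$
(I+2X)e_n+(C-X)d_n=g_n-\tilde g_n+(1-\mu_n)\nu_n.
$$

Pairing with $e_n$ proves (5).

Since $K$ is a product, $\nu_n^i\in N_{K_i}(v_n^i)$. Therefore

$$
\langle r_n^i,y-v_n^i\rangle\le\langle\tilde g_n^i,y-v_n^i\rangle\le h_i(y)-h_i(u_{n+1}^i)+\langle\tilde g_n^i,e_n^i\rangle.
$$

Now (6) follows from $h_i(u_{n+1}^i)\ge h_i(v_n^i)+\langle g_n^i,e_n^i\rangle$. □

By (5), $\|e_n\|\le\|C-X\|\,\|d_n\|$. Since $K$ is compact, all iterates are bounded.

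**Lemma 4.** *If $\sum(\|d_n\|^2+\|e_n\|^2)<\infty$, then $\{u_n\}$, $\{v_n\}$ and $\{\rho_n\}$ converge to a common equilibrium.*

**Proof.** The sequence $u_{n+1}-u_n=d_n+e_n-e_{n-1}$ is square summable, and hence so are $u_{n+1}-\rho_n$ and $\rho_n-v_n$. By (5), $\sum\gamma_n<\infty$. Step 2 gives

$$
\lambda f(v_n,y)-\lambda f(v_n,v_{n+1})\ge\langle\rho_{n+1}-v_{n+1},y-v_{n+1}\rangle\qquad(y\in K).
$$

By continuity, any cluster point $\xi$ of $\{v_n\}$ is an equilibrium. Fix one.

Since $\xi$ minimizes $f(\xi,\cdot)$ on $K$, we have $h(\xi)-h(v_n)\le\langle(C+X)\xi,v_n-\xi\rangle$. Summing (6) with $y=\xi^i$ therefore gives

$$
\begin{aligned}
\langle u_{n+1}-\rho_n,v_n-\xi\rangle&\le\gamma_n-\langle(C+X)(v_n-\xi)+2Xe_n,v_n-\xi\rangle\\
&\le\gamma_n+\langle Xe_n,e_n\rangle.
\end{aligned}
$$

Consequently,

$$
\|u_{n+1}-\xi\|^2\le\|\rho_n-\xi\|^2+2\gamma_n+2\langle Xe_n,e_n\rangle+2\|u_{n+1}-\rho_n\|\,\|e_n\|.
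$$

The last three terms are summable. Also,

$$
\|\rho_n-\xi\|^2=(1+\vartheta)\|u_n-\xi\|^2-\vartheta\|u_{n-1}-\xi\|^2+\vartheta(1+\vartheta)\|u_n-u_{n-1}\|^2.
$$

By Lemma 2, $\|u_n-\xi\|$ converges. It tends to zero along a subsequence, so $u_n\to\xi$, and then $v_n,\rho_n\to\xi$. □

We next reduce square summability to inequalities in two variables. Given $0<\eta\le\alpha\le1$ and $z\in\mathbb C$ with $|z|=1$, put

$$
\kappa=\frac{\alpha-\eta}2,\qquad \zeta=1-z,\qquad \Pi=\eta+\kappa\zeta,\qquad U=(1-\vartheta z)\Pi.
$$

Define Hermitian forms in $(d,e)\in\mathbb C^2$ by

$$
\begin{aligned}
A&=\operatorname{Re}\big[U(d+\zeta e)\bar d\big]+|e|^2,\\
B&=\tfrac\alpha2|d|^2+\operatorname{Re}\big[(2\Pi-1)e\bar d\big]+2|e|^2,\\
Y&=\tfrac12\big|\tfrac{1-\alpha}2d-e\big|^2.
\end{aligned}
$$

**Lemma 5.** *Choose orthonormal coordinates in each block in which $X=\operatorname{diag}(\chi_j)$. Suppose that $\langle Cy,y\rangle\le\sum_j\Lambda_jy_j^2$ for all $y$. Let $0<\eta\le\alpha_i\le1$, with $\eta$ common to all blocks. Assume that, for every coordinate $j$ of every block $i$ and every $|z|=1$, the form*

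$$
A+\chi_jB-\Lambda_jY\qquad(\text{with }\alpha=\alpha_i)
$$

*is positive definite. Then the conclusion of Lemma 4 holds.*

**Proof.** Let $n\ge2$ and $\kappa_i=(\alpha_i-\eta)/2$. Take (6) at $y=v_{n-1}^i$ with weight $\eta+\kappa_i$, and at $y=v_{n+1}^i$ with weight $\kappa_i$. Sum over $i$ and add (5). The terms $\gamma_n^i$ can be dropped because $\alpha_i\le1$, and the values of $h_i$ telescope in $n$. Hence

$$
\sum_{n=2}^T\Big[\sum_i\big\langle-r_n^i,(\eta+\kappa_i)d_n^i-\kappa_id_{n+1}^i\big\rangle+\big\langle(I+2X)e_n+(C-X)d_n,e_n\big\rangle\Big]\le O(1),\tag{7}
$$

where $O(1)$ denotes a quantity bounded independently of $T$.

Put $G=C+X$. Symmetry of $G$ and summation by parts give, respectively,

$$
\sum_{n=2}^T\langle Gv_n,d_n\rangle=\frac12\sum_{n=2}^T\langle Gd_n,d_n\rangle+O(1),
$$

$$
\sum_{n=2}^T\langle(Gv_n)^i,d_n^i-d_{n+1}^i\rangle=\sum_{n=2}^T\langle(Gd_n)^i,d_n^i\rangle+O(1).
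$$

Since $\eta$ is common to all blocks, the part $Gv_n$ of $-r_n$ contributes $\sum_{n,i}\frac{\alpha_i}2\langle(Gd_n)^i,d_n^i\rangle+O(1)$ to (7). The rest of $-r_n$ is

$$
2Xe_n+(d_n+e_n-e_{n-1})-\vartheta(d_{n-1}+e_{n-1}-e_{n-2}).
$$

Replace $d_n,e_n$ by zero outside $2\le n\le T$, and extend the sum to all integers. This changes a bounded number of bounded terms. Let $d=\sum_{n=2}^Td_nz^n$ and $e=\sum_{n=2}^Te_nz^n$, and extend the inner product to be Hermitian and linear in its first argument. By Parseval's identity, the mean over $|z|=1$ of

$$
Q=\operatorname{Re}\Big\{\sum_i\Big\langle\frac{\alpha_i}2(Gd)^i+2\Pi_i(Xe)^i+U_i(d^i+\zeta e^i),\,d^i\Big\rangle+\big\langle(I+2X)e+(C-X)d,e\big\rangle\Big\}
$$

is bounded above independently of $T$.

Set $y^i=\frac{1-\alpha_i}2d^i-e^i$. The terms of $Q$ containing $C$ equal

$$
\operatorname{Re}\langle Cd,\tfrac12d-y\rangle=\tfrac12\langle C(d-y),d-y\rangle-\tfrac12\langle Cy,y\rangle\ge-\tfrac12\sum_j\Lambda_j|y_j|^2.
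$$

The other terms are the sum, over the coordinates $j$, of the forms $A+\chi_jB$. By the hypothesis and compactness of the circle, $Q\ge\varepsilon(\|d\|^2+\|e\|^2)$ for some $\varepsilon>0$ independent of $z$ and $T$. A second use of Parseval's identity verifies the hypothesis of Lemma 4. □

The next estimate is the one that produces the weight (1).

**Lemma 6.** *Let $0\le\vartheta\le1/2$ and $x\ge0$. Put*

$$
M=1+2x,\quad \eta=\frac1{1+2m},\quad \alpha=\frac M{M+2m},\quad q=\frac{1+\alpha}2,\quad \Lambda=x+\phi(M).
$$

*For every $|z|=1$, the form $A+xB-\Lambda Y$ is nonnegative, and it can vanish only if $e=-qd$.*

**Proof.** *Reduction to a polynomial.* Note that $\phi(M)=qM=\alpha(M+m)$. Put

$$
V=2x\Pi+\zeta U,\qquad E=2M-\Lambda=1+x+m\alpha,\qquad e'=e+qd.
$$

Expanding gives

$$
A+xB-\Lambda Y=\frac E2|e'|^2-\operatorname{Re}\big[(qM-V)e'\bar d\big]+\operatorname{Re}\big[q(qM-V)-\big(\alpha(1+\vartheta)-U\big)\big]|d|^2.
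$$

Both $qM-V$ and $\alpha(1+\vartheta)-U$ vanish at $\zeta=2$. Precisely,

$$
qM-V=(2-\zeta)P,\qquad \alpha(1+\vartheta)-U=(2-\zeta)(p_1+p_2\zeta),
$$

where $P=p_0+p_1\zeta+p_2\zeta^2$ and

$$
p_0=2x\kappa+\alpha(1+\vartheta),\qquad p_1=(1+\vartheta)\kappa+\eta\vartheta,\qquad p_2=\vartheta\kappa.
$$

Let $\sigma=|\zeta|^2=2\operatorname{Re}\zeta$. For $j=0,1,2$, the number $2\operatorname{Re}[(2-\zeta)\zeta^j]$ equals $|2-\zeta|^2$ times $1$, $\sigma$, $\sigma^2-\sigma$, respectively. Thus the coefficient of $|d|^2$ is $\frac12|2-\zeta|^2\Delta$, where

$$
\Delta=q\big(p_0+p_1\sigma+p_2(\sigma^2-\sigma)\big)-p_1-p_2\sigma.
$$

Since $E>0$, both assertions follow once we prove $E\Delta>|P|^2$. We have

$$
|P|^2=p_0^2+(p_1^2+p_0p_1-2p_0p_2)\sigma+p_2(p_0+p_1+p_2)\sigma^2.
$$

With $\delta=qE-p_0$, this gives $E\Delta-|P|^2=T_0+T_1\sigma+T_2\sigma^2$, where

$$
T_0=p_0\delta-Ep_1,\qquad T_1=p_1(\delta-p_1)-p_2\big(2\delta+(1-q)E\big),\qquad T_2=p_2(\delta-p_1-p_2).
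$$

*Bounds on the parameters.* Put $t=(1+\vartheta)\kappa$ and $q_0=(1+\eta)/2=2\eta(1+\vartheta)$. The definitions give

$$
\tfrac35\le q_0\le\tfrac23,\qquad q=q_0+\kappa,\qquad 1-q_0=m\eta=\tfrac{1-\eta}2,\qquad \kappa=2\eta x(1-q).
$$

Hence $0\le t<3/5$, $x\ge\kappa/(\eta(1-\eta))$, and

$$
p_1\le t+\tfrac1{10},\qquad p_2\le\tfrac t3,\qquad q\ge\tfrac35+\tfrac23t.\tag{8}
$$

Since $(1+\vartheta)^2\eta(1-\eta)=mq_0^2/2\le4/9$,

$$
p_0=\tfrac{q_0}2+2t+2x\kappa\ge\tfrac3{10}+2t+\tfrac92t^2.\tag{9}
$$

We also have $p_0=q_0/2+\kappa(M+m)=q_0/2+(1-\eta)qx$. Using $\eta qx\ge q\kappa/(1-\eta)\ge(q+\eta/2)\kappa$, we obtain

$$
\begin{aligned}
\delta&=\eta qx+q(1+m\alpha)-\tfrac{q_0}2\\
&\ge q_0\big(\tfrac32-q_0\big)+\big(\tfrac72+2\vartheta\big)\kappa+(3+4\vartheta)\kappa^2\\
&\ge\tfrac12+3t+2t^2.
\end{aligned}\tag{10}
$$

Finally, $1/3\le m\eta\le2/5$ and $m\le2$ give

$$
\begin{aligned}
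(1-q)E&=\frac\kappa{2\eta}+(m\eta-\kappa)(1+m\eta+2m\kappa)\\
&\le m\eta(1+m\eta)+\kappa\big(\tfrac32+2\vartheta+m-1-2m\eta\big)\le\tfrac35+2t.
\end{aligned}\tag{11}
$$

*Signs of the coefficients.* By (8) and (10), $\delta>p_1+p_2$, so $T_2\ge0$. By (8)–(10),

$$
\tfrac38p_0-p_1\ge\tfrac1{80}-\tfrac14t+\tfrac{27}{16}t^2>0,
$$

$$
\big(q-\tfrac38\big)\delta\ge\big(\tfrac9{40}+\tfrac23t\big)\big(\tfrac12+3t\big)>t+\tfrac1{10}\ge p_1.
$$

Therefore $qT_0=p_0\delta\,(q-p_1/p_0-p_1/\delta)>0$.

If $p_2=0$, then clearly $T_1\ge0$. Otherwise,

$$
\frac{p_1}{p_2}=\frac{1+\vartheta}\vartheta+\frac{q_0}{2t}\ge3+\frac3{10t}.
$$

Together with (8), (10) and (11), this yields

$$
\begin{aligned}
\frac{tT_1}{p_2}&\ge\big(t+\tfrac3{10}\big)\delta-3\big(t+\tfrac1{10}\big)^2-t\big(\tfrac35+2t\big)\\
&\ge2t\big(t-\tfrac7{20}\big)^2+\tfrac3{25}-\tfrac9{200}t>0.
\end{aligned}
$$

Hence $E\Delta>|P|^2$. □

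The following lemma controls reallocation among the units of one firm.

**Lemma 7.** *Let $\alpha(1+\vartheta)<1$. Assume either $\vartheta\le1/2$ and $\eta\ge1/5$, or $\eta=\alpha$. Then $A$ is positive definite for every $|z|=1$.*

**Proof.** Put $y=|\zeta|^2/4\in[0,1]$. We must show that $\operatorname{Re}U>y|U|^2$. Write $U=\alpha(1+\vartheta)Z_1Z_2$, where

$$
Z_j=\tau_j+(1-\tau_j)\frac\zeta2,\qquad \tau_1=\frac\eta\alpha,\qquad \tau_2=\frac{1-\vartheta}{1+\vartheta}.
$$

Then $R_j:=\operatorname{Re}Z_j=\tau_j+(1-\tau_j)y>0$, and $|Z_j|^2=\tau_j^2+(1-\tau_j^2)y\le R_j$.

We claim that $R_1R_2\ge(1-\tau_1)(1-\tau_2)y$. This is trivial if $\eta=\alpha$. In the other case $\tau_j\ge1/5$, so $R_j\ge2\sqrt{\tau_j(1-\tau_j)y}\ge(1-\tau_j)\sqrt y$. It follows that

$$
\operatorname{Re}(Z_1Z_2)=R_1R_2-(1-\tau_1)(1-\tau_2)y(1-y)\ge yR_1R_2\ge y|Z_1Z_2|^2.
$$

The left side is positive, also when $y=0$. Since $\alpha(1+\vartheta)<1$, the required strict inequality follows. □

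**Lemma 8.** *Let $1/2\le\alpha\le1$, $\beta=1-\alpha$ and $\widehat w(\alpha)=\dfrac{1-\beta^2}{3-4\beta^2}$. Then $B\ge Y/\widehat w(\alpha)$ for every $|z|=1$.*

**Proof.** Put $\varepsilon=1/(2(1-\beta^2))\le2/3$, so that $1/\widehat w=4-2\varepsilon$. Then

$$
B-\frac Y{\widehat w}=\frac{(1-\varepsilon\beta)^2}{4\varepsilon}|d|^2+\operatorname{Re}\big[\big(\eta+(1-\varepsilon)\beta-2\kappa z\big)e\bar d\big]+\varepsilon|e|^2.
$$

The mixed coefficient has modulus at most $\eta+(1-\varepsilon)\beta+2\kappa=1-\varepsilon\beta$. Hence the form is nonnegative. □

These estimates combine into the convergence theorem.

**Theorem 1.**

(i) *Let $0\le\vartheta\le1/2$. Put $w_i=w^+$ if firm $i$ is oversized, and $w_i=w(x_i)$ otherwise. If $\sum_iw_i<1$, then $(\lambda,\vartheta)$ is safe.*

(ii) *If $N\le2$, then every pair with $\lambda>0$ and $0\le\vartheta<1$ is safe.*

**Proof.** (i) Take $\eta=1/(1+2m)\in[1/5,1/3]$. For a firm that is not oversized, take $\alpha_i$ from Lemma 6 with $x=x_i$. For this choice, $\alpha_i(1+\vartheta)<1$ is equivalent to $\vartheta(2x_i-3)<2$.

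For an oversized firm, note that $\widehat w(1/(1+\vartheta))=w^+$. Choose $\alpha_i\in[1/2,1/(1+\vartheta))$ and replace $w_i$ by $\widehat w(\alpha_i)$. Taking these $\alpha_i$ close enough to the right endpoint preserves $W:=\sum_iw_i<1$.

In block $i$, choose an orthonormal basis beginning with $a_i/\|a_i\|$. By the Cauchy–Schwarz inequality,

$$
\langle Cy,y\rangle=\Big(\sum_i\sqrt{x_i}\,y^i_1\Big)^2\le W\sum_i\frac{x_i}{w_i}(y^i_1)^2.
$$

By Lemma 5, it suffices to show that $A+x_iB-W(x_i/w_i)Y$ is positive definite for each firm, and that $A$ is positive definite when $k_i\ge2$. The second requirement follows from Lemma 7.

For an oversized firm, the first form is at least $A$ by Lemma 8. For any other firm, (4) gives $x_i/w_i=\Lambda$, and the form equals

$$
(A+x_iB-\Lambda Y)+(1-W)\Lambda Y.
$$

By Lemma 6, it is nonnegative and can vanish only if both $e=-qd$ and $e=(1-q)d$. This forces $d=e=0$.

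(ii) Take $\eta=\alpha_i=1/2$ and $w_i=\widehat w(1/2)=3/8$. Then $W\le3/4$, and Lemmas 7 and 8 apply to every firm as above. □

## 4. Two-Cycles and the Exact Step-Size Condition

We now show that when (2) fails, a market can oscillate forever.

**Theorem 2.** *Let $\lambda>0$ and $0\le\vartheta<1$.*

(i) *Suppose $\sum_iw(x_i)\ge1$. For any strategy sets with nonempty interior, there are separable convex costs of degree at most two for which Algorithm 1 has a nonconstant orbit of period two.*

(ii) *Choose $x_i'\in(0,x_i]$ when $k_i\ge2$, and put $x_i'=x_i$ when $k_i=1$. If $\sum_iw(x_i')\ge1$, then $(\lambda,\vartheta)$ is not safe.*

**Proof.** (i) Since $\phi(M)\to\infty$ as $M\to\infty$, (4) and continuity provide $\tau\ge0$ such that

$$
\sum_i\frac{x_i}{x_i+\phi(M_i)}=1,\qquad M_i=1+2x_i+\tau.
$$

Fix $\xi\in\operatorname{int}K$, and choose the costs so that

$$
h(u)=\frac\tau2\|u-\xi\|^2-\langle(C+X)\xi,u\rangle.\tag{12}
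$$

The unconstrained minimizer $u$ of $\lambda f(v,\cdot)+\frac12\|\rho-\cdot\|^2$ is then determined by

$$
M_i(u-\xi)^i=(\rho-\xi)^i-\big((C-X)(v-\xi)\big)^i.\tag{13}
$$

Define

$$
y^i=\frac{a_i}{x_i+\phi(M_i)},\qquad \alpha_i=\frac{M_i}{M_i+2m}.
$$

The choice of $\tau$ gives $(Cy)^i=a_i$, and hence $((C-X)y)^i=\phi(M_i)y^i$. For small $\varepsilon>0$, the points

$$
v_n^i=\xi^i+(-1)^n\varepsilon y^i,\qquad u_n^i=\xi^i+(-1)^n\varepsilon\alpha_iy^i
$$

are interior to $K_i$, and $\rho_n-\xi=m(u_n-\xi)$. For Steps 1 and 2, equation (13) becomes

$$
-M_i\alpha_i=m\alpha_i-\phi(M_i),\qquad -M_i=-m\alpha_i-\phi(M_i).\tag{14}
$$

Both identities hold because $\phi(M_i)=\alpha_i(M_i+m)$. Every $\nu_n$ is zero, so these sequences form an orbit.

(ii) Choose a line $\ell_i$ through the origin such that the orthogonal projection $a_i'$ of $a_i$ onto it satisfies $\lambda b\|a_i'\|^2=x_i'$. Construct $\tau$ and the two sequences as in (i), using $a_i'$ and $x_i'$. Keep the original $C,X$ in (12), and add $\sum_i\operatorname{dist}(u^i-\xi^i,\ell_i)$ to $h$.

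The vectors $a_i$ and $a_i'$ define the same functional on $\ell_i$. Thus, at each proposed minimizer, the gradient of the smooth part of the objective is orthogonal to $\prod_i\ell_i$, and it has norm $O(\varepsilon)$. The subdifferential of the $i$-th distance term there is the unit ball of $\ell_i^\perp$. For small $\varepsilon$, the optimality conditions therefore hold with $\nu_n=0$. □

**Theorem 3.** *Let $0\le\vartheta\le1/2$. The pair $(\lambda,\vartheta)$ is safe if and only if (2) holds, provided at least one of the following conditions is met:*

(a) *no firm is oversized, which is automatic if $\vartheta=0$ or if all $k_i=1$;*

(b) *at least three firms have size at least $\frac12\max_ix_i$;*

(c) *$N\le2$.*

*In all cases, let $J$ be the number of oversized firms and $W_0$ the sum of $w(x_i)$ over the others. Then $W_0+Jw^+<1$ is sufficient for safety, and $W_0+Jw^-<1$ is necessary.*

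**Proof.** Condition (2) is necessary by Theorem 2(i). Under (a), it is sufficient by Theorem 1(i).

An oversized firm has size greater than $(1+\vartheta)/\vartheta$. Under (b), its presence would give three firms with $\vartheta(2x_i-1)>1$. By Lemma 1(i), this contradicts (2). Thus (b) and (2) together imply (a). Under (c), sufficiency follows from Theorem 1(ii).

The last assertion follows from Theorem 1(i) and from Theorem 2(ii), with $x_i'=(2+3\vartheta)/(2\vartheta)$ for oversized firms and $x_i'=x_i$ for the others. □

For $N$ firms of equal size $x$ and $0\le\vartheta\le1/2$, the exact condition becomes

$$
2(N-3)x^2+\big(3(N-3)+4\vartheta(N-2)\big)x<2(1+\vartheta).\tag{15}
$$

The special role of three firms in (15) persists for arbitrary sizes.

**Corollary 1** (Three-firm law). *Fix $b,a_1,\dots,a_N$ and $\vartheta\in[0,1)$. The pair $(\lambda,\vartheta)$ is safe for every $\lambda>0$ if and only if either $N\le2$, or $N=3$ and $\vartheta=0$.*

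**Proof.** Theorem 1(ii) covers $N\le2$. If $\vartheta=0$, every weight is below $1/3$, so Theorem 3(a) covers $N=3$. In all remaining cases, Lemma 1(i) shows that (2) fails for large $\lambda$, and Theorem 2(i) applies. □

The oligopoly model in [8] (Section 6.3) allows each firm its own price function. The criterion extends to it when each firm also keeps its own half-space.

**Corollary 2.** *Suppose that firm $i$ chooses a scalar output and receives the price $\bar p_i-\psi_i\sum_ju^j$, where $\psi_i>0$. For $n\ge1$, replace $H_n$ by $\prod_i\{y:\nu_n^i(y-v_n^i)\le0\}$. If $0\le\vartheta\le1/2$, the resulting method converges to an equilibrium for all finite convex costs, compact intervals and starting points if and only if $\sum_iw(\lambda\psi_i)<1$.*

**Proof.** Lemma 3 remains valid for a product of half-spaces, with one multiplier $\mu_n^i$ per firm. The cycles in Theorem 2 are interior. Thus Theorem 3 holds for this variant.

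Both subproblems now split by firm. Divide the $i$-th objective by $\psi_i$ and substitute $u^i=\sqrt{\psi_i}\,\widehat u^i$. After absorbing the intercepts into the costs, we obtain the same method with $b=1$ and $a_i=\sqrt{\psi_i}$. Theorem 3(a) applies with $x_i=\lambda\psi_i$. □

## 5. Application to Variational Inequality Problems

For $f(u,v)=\langle F(u),v-u\rangle$, both steps of Algorithm 1 are projections. The case $x=0$ of Lemma 6 gives a sharp bound for symmetric affine operators.

**Corollary 3.** *Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $F(u)=Su+g$, where $S$ is symmetric positive semidefinite and $\|S\|\le L$. If $0\le\vartheta\le1/2$ and*

$$
\lambda L<\frac{2+2\vartheta}{3+4\vartheta},
$$

*then Algorithm 1 converges to a solution of the variational inequality. For every other $\lambda>0$, some problem in this class has a two-cycle.*

**Proof.** Use (3) with one block, $C=\lambda S$, $X=0$ and $h=\lambda\langle g,\cdot\rangle$. The stated bound is $\phi(1)$. Lemma 6 with $x=0$ shows, as in Theorem 1, that $A-\lambda LY$ is positive definite. Lemma 5 gives convergence.

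If $\lambda L\ge\phi(1)$, take $F(u)=\phi(1)u/\lambda$ on $[-2,2]$. By (14) with $M=1$, the sequences $v_n=(-1)^n$ and $u_n=(-1)^n/(1+2m)$ form an orbit. □

The projection form therefore needs a step-size restriction even in one dimension. The unrestricted steps in Corollary 1 depend on using the Nikaido–Isoda bifunction.

## 6. The Electricity Market Example

The market in [8] (Section 6.1) has $b=2$ and $(k_1,k_2,k_3)=(1,2,3)$. Its sizes are $(2\lambda,4\lambda,6\lambda)$.

Without inertia, Corollary 1 gives convergence for every $\lambda>0$. For $\vartheta=0.12$, one of the values used in [8], no firm is oversized when $\lambda\le1.6$. Table 1 evaluates formula (1).

**Table 1.** Weights for $\vartheta=0.12$, rounded to five decimals.

| $\lambda$ | $w(2\lambda)$ | $w(4\lambda)$ | $w(6\lambda)$ | Sum |
|---|---|---|---|---|
| 1.6 | 0.33088 | 0.33422 | 0.33455 | 0.99965 |
| 1.7 | 0.33141 | 0.33432 | 0.33455 | 1.00028 |

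By Lemma 1(ii) and Theorem 3, every $\lambda\le1.6$ is safe. At $\lambda=1.7$, some quadratic costs produce a two-cycle with the same demand, ownership and capacities.

For comparison, the constant-step experiments on this market in [8] use $\lambda=0.02$. The guaranteed range extends to eighty times that value. This comparison concerns convergence only, and does not assert that the largest safe step is the fastest.

## 7. Conclusions

For Cournot markets with affine demand and constant inertia at most $1/2$, global convergence for all convex costs and compact convex strategy sets is decided by the sum (2), provided no firm is oversized. In that range, nonsmooth costs, capacity limits and the shared half-space impose no step-size restriction beyond the one caused by interior two-cycles. For all inertia in $[0,1)$, duopolies allow every step size, triopolies do so exactly when inertia is absent, and larger markets never do.

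Two cases remain open. With oversized firms, outside cases (b) and (c) of Theorem 3, our necessary and sufficient weights differ by at most $\vartheta^3/18$ per such firm. For $N\ge3$ and $1/2<\vartheta<1$, we have proved only necessary conditions.
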